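# Tight Computational and Regret Bounds for Gradient-Based Confidence Sets in Logistic Bandits via Hessian Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for logistic bandits often use either a nonconvex *gradient-based* confidence set or a convex *loss-based* one. The first is routinely called intractable, and the factors of the norm bound $S$ lost in handling it are attributed to loose analysis. We determine what the gradient-based set really costs.

For every fixed $S$, it can be optimized over in polynomial time, given an arbitrarily small slack in its radius: time $t^{O(S^2)}\mathrm{poly}(d)$ suffices at round $t$. When $S$ is part of the input, its width can be approximated within a factor $O(S)$, and a factor $cS$ is NP-hard. Under the Exponential Time Hypothesis, reaching $cS$ already requires the exponent $S^{2-o(1)}$. The hardness holds with two arms and well-specified rewards.

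We also show that the worst-case leading regret of OFULog is $dS\sqrt T$, up to logarithms. This improves the known $dS^{3/2}\sqrt T$, and the lower bound applies to every relaxation of the set. Both lower bounds come from one mechanism, which we call *Hessian inflation*.

| | Previously | This paper |
|---|---|---|
| Optimistic step of OFULog | described as intractable | $t^{O(S^2)}\mathrm{poly}(d)$, with $S^{2-o(1)}$ necessary |
| Polynomial-time approximation of the width | no lower bound | factor $\Theta(S)$ |
| Leading regret of OFULog | $dS^{3/2}\sqrt{T/\kappa_\star}$ | $dS\sqrt{T/\kappa_\star}$, tight |
| Leading regret after convex relaxation | $dS^{5/2}\sqrt{T/\kappa_\star}$ | $dS\sqrt{T/\kappa_\star}$, optimal among relaxations |

*Table 1. Earlier entries are as tabulated by Lee et al. (2024a), for radius of order $\sqrt{dS\log t}$. Logarithms are omitted. The regret lower bounds are for constant $\kappa_\star$.*

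## 1 INTRODUCTION

In a logistic bandit, the learner sees an arm-set $\mathcal X_t\subset\mathbb R^d$, plays $x_t\in\mathcal X_t$, and receives $r_t\sim\mathrm{Ber}(\mu(\langle x_t,\theta_\star\rangle))$, where $\mu(z)=(1+e^{-z})^{-1}$. With $x_{t,\star}$ the best arm of round $t$, the regret is
$$\mathrm{Reg}^B(T)=\sum_{t\le T}\{\mu(\langle x_{t,\star},\theta_\star\rangle)-\mu(\langle x_t,\theta_\star\rangle)\}.$$

Faury et al. (2020) introduced the confidence set of parameters at which the gradient of the loss is small in the local inverse-Hessian norm. OFULog (Abeille et al., 2021) is optimistic over this set. Since the set is nonconvex, Abeille et al. also relaxed it to a sublevel set of the loss, at a further cost in $S$. Lee et al. (2024a) constructed a loss-based set directly, by regret-to-confidence-set conversion. Lee et al. (2024b) then removed all polynomial dependence on $S$ from the leading regret term.

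Part of the motivation for this work is the belief that the gradient-based set is intractable and that its known relaxation is wasteful. However, nonconvexity does not imply hardness, and comparing upper bounds does not separate algorithms. We therefore ask:

> *Could a better algorithm, relaxation or analysis have rescued the gradient-based set?*

**Contributions.** First, we prove that the statistic defining the set is nearly convex wherever the logits move by a small constant, regardless of the sample size and the dimension. This yields a polynomial-time optimistic step for every fixed $S$. We also give a convex relaxation whose squared radius is smaller than the existing one by a factor of order $S$ (Theorem 1).

Second, we show that the exponent of the algorithm and the approximation factor of the relaxation are both essentially optimal (Theorem 2). To our knowledge, this is the first hardness result for this set.

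Third, we determine the worst-case leading regret of OFULog. At equal radius, the gradient-based set loses a factor $\sqrt S$ against the loss-based one (Theorem 3). A sharper concentration inequality cannot remove this factor.

**Outline.** Section 2 defines the sets. Sections 3, 4 and 5 prove the three theorems. Section 6 discusses related work.

**Notations.** $\mathcal B^d(S)$ is the Euclidean ball of radius $S$, and $\|v\|_A^2=v^\top Av$. We write $A\lesssim B$ when $A\le CB$ for an absolute constant $C$; no logarithms are hidden.

## 2 PROBLEM SETTING

**Assumption 1.** $\mathcal X_t\subseteq\mathcal B^d(1)$ for all $t$, and $\theta_\star\in\mathcal B^d(S)$ for a known $S\ge1$.

Let $\ell_s(\theta)=\log(1+e^{\langle x_s,\theta\rangle})-r_s\langle x_s,\theta\rangle$. For $\lambda_t>0$, define
$$\mathcal L_t(\theta)=\sum_{s<t}\ell_s(\theta)+\frac{\lambda_t}2\|\theta\|^2,\qquad g_t=\nabla\mathcal L_t,\qquad H_t=\nabla^2\mathcal L_t,\qquad \nu_t(\theta)=\|g_t(\theta)\|_{H_t(\theta)^{-1}}.$$
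Since $g_t$ vanishes at the regularized maximum likelihood estimator, the **gradient-based set** is
$$\mathcal C_t(\gamma)=\{\theta\in\mathcal B^d(S):\nu_t(\theta)\le\gamma\}.$$
A learner is *optimistic over* $\mathcal K_t$ if it plays an arm maximizing $\sup_{\theta\in\mathcal K_t}\langle x,\theta\rangle$. OFULog is optimistic over $\mathcal C_t(\gamma_t)$.

**Assumption 2.** The radius $\gamma_t$ is nondecreasing, and $\gamma_t\ge\max\{S\sqrt{\lambda_t},\sqrt d\}$.

The condition $\gamma_t\ge S\sqrt{\lambda_t}$ is necessary for coverage, since $\nu_t(\theta)=\sqrt{\lambda_t}\|\theta\|$ when all past arms are zero. The radii of Faury et al. (2020) and Abeille et al. (2021) have the form $(S+\frac12)\sqrt{\lambda_t}+d\iota_t/\sqrt{\lambda_t}$, with a logarithmic factor $\iota_t\ge1$. They therefore satisfy both lower bounds. The best choice of $\lambda_t$ gives $\gamma_t^2\asymp dS\iota_t$, which we call the *standard tuning*.

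The problem-dependent quantities are
$$\kappa_\star=\Big(\frac1T\sum_{t\le T}\dot\mu(\langle x_{t,\star},\theta_\star\rangle)\Big)^{-1},\qquad \kappa_{\mathcal X}=\max_{t\le T:\,|\mathcal X_t|\ge2}\ \sup_{x\in\mathcal X_t}\frac1{\dot\mu(\langle x,\theta_\star\rangle)}.$$
Our $\kappa_{\mathcal X}$ omits rounds with a single arm, so it is at most the usual one.

We will use $|\ddot\mu|\le\dot\mu$, which implies $\dot\mu(z+w)\ge e^{-|w|}\dot\mu(z)$. We also use two consequences of Cauchy–Schwarz:
$$\|g\|_{H^{-1}}\ge\frac{|\langle g,w\rangle|}{\|w\|_H},\tag{1}$$
$$H\succeq\sum_ih_ib_ib_i^\top\quad\Longrightarrow\quad\Big\|\sum_ic_ib_i\Big\|_{H^{-1}}^2\le\sum_i\frac{c_i^2}{h_i}.\tag{2}$$
In Sections 3 and 4 the round is fixed, and we drop the subscript $t$.

## 3 OPTIMIZING OVER THE GRADIENT-BASED SET

**Overview and Main Theorem.** The confidence interval for the logit of an arm $x\in\mathcal B^d(1)$ has width
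$$W_\gamma(x)=\max_{\theta,\theta'\in\mathcal C(\gamma)}\langle x,\theta-\theta'\rangle.$$
Doubling the radius changes regret bounds only by constants. We therefore call $w$ an **$\alpha$-estimate** with tolerance $\zeta$ if
$$W_\gamma(x)\le w\le\alpha W_{2\gamma}(x)+\zeta.$$
Our convex relaxation is
$$\mathcal E(\gamma)=\Big\{\theta\in\mathcal B^d(S):\mathcal L(\theta)-\min_{\mathcal B^d(S)}\mathcal L\le\tfrac12(1+S)\gamma^2\Big\}.$$
For comparison, the relaxation of Abeille et al. (2021) has squared radius $(\gamma+\gamma^2/\sqrt\lambda)^2\ge(1+S)^2\gamma^2$.

Running times in this section count arithmetic operations and evaluations of elementary functions.

**Theorem 1 (Algorithms).** *Let $\gamma\ge1$, $\epsilon,\zeta\in(0,1]$, and $\mathcal C(\gamma)\neq\emptyset$.*

*(a) We have $\mathcal C(\gamma)\subseteq\mathcal E(\gamma)$, and for every $\theta_0\in\mathcal C(\gamma)$,*
$$\theta_0+\frac{\mathcal E(\gamma)-\theta_0}{10(1+S)}\subseteq\mathcal C(2\gamma).$$
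*Hence convex programming over $\mathcal E(\gamma)$ gives a $10(1+S)$-estimate in polynomial time.*

*(b) Given $x\in\mathcal B^d(1)$, a deterministic algorithm finds $\theta\in\mathcal C((1+\epsilon)\gamma)$ with*
$$\langle x,\theta\rangle\ge\max_{\theta'\in\mathcal C(\gamma)}\langle x,\theta'\rangle-\zeta$$
*in time $(2t)^{16S^2/\epsilon}\,\mathrm{poly}\big(d,t,\log\frac{S(t+\lambda)}{\epsilon\zeta}\big)$. Applying it to $\pm x$ gives a $1$-estimate with tolerance $2\zeta$.*

**Proof Sketch of Theorem 1.** Part (a) applies one self-concordance inequality in two ways. For part (b), we differentiate $\nu^2$ twice along a line. All terms but one form a nonnegative quadratic form, and the remaining term is controlled by the largest change in a logit. Cutting planes are therefore valid within any cell on which the logits vary little. The ball is covered by $t^{O(S^2/\epsilon)}$ such cells, in any dimension.

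### 3.1 Complete Proof of Theorem 1

**The Convex Relaxation.** Lemma 8 of Abeille et al. (2021) states that $\int_0^1(1-s)\dot\mu(z+sw)\,ds\ge\dot\mu(z)/(2+|w|)$. Take $\theta_0\in\mathcal C(\gamma)$ and $\theta\in\mathcal B^d(S)$. Put $v=\theta-\theta_0$ and $y=\|v\|_{H(\theta_0)}$. Taylor's formula gives
$$\mathcal L(\theta)-\mathcal L(\theta_0)\ge-\gamma y+\frac{y^2}{2(1+S)}.\tag{3}$$
The right side is at least $-\frac12(1+S)\gamma^2$, so $\theta_0\in\mathcal E(\gamma)$.

Now suppose $\theta\in\mathcal E(\gamma)$. The left side of (3) is at most $\frac12(1+S)\gamma^2$, so $y\le(1+\sqrt2)(1+S)\gamma$. Let $\theta_1=\theta_0+v/(10(1+S))$. On $[\theta_0,\theta_1]$ every logit moves by at most $1/5$, so $H$ stays within factors $e^{\pm1/5}$ of $H(\theta_0)$. Therefore
$$\nu(\theta_1)\le e^{1/10}\Big(\gamma+\frac{e^{1/5}y}{10(1+S)}\Big)<2\gamma.$$
This proves (a).

**Near-Convexity of the Statistic.** Write $f=\nu^2$ and $\|v\|_X=\max_{s<t}|\langle x_s,v\rangle|$.

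**Lemma 1.** *For all $\theta,v\in\mathbb R^d$,*
$$v^\top\nabla^2f(\theta)\,v\ge-\|v\|_X^2\,f(\theta).$$
*Consequently, if $\|v\|_X^2\le\epsilon\le1$ and $\langle\nabla f(\theta),v\rangle\ge0$, then $f(\theta+v)\ge(1-\epsilon/2)f(\theta)$.*

*Proof.* Let $F(s)=f(\theta+sv)$, and let primes denote derivatives in $s$. Put $y=H^{-1}g$ and $b=H'y$. Then $g'=Hv$ and $y'=v-H^{-1}b$, so
$$F'=2g^\top v-y^\top H'y,\qquad F''=2\big(v^\top Hv-v^\top b+b^\top H^{-1}b\big)-y^\top H''y.\tag{4}$$
The bracket is nonnegative by Cauchy–Schwarz. Since $\dddot\mu=\dot\mu(1-6\dot\mu)\le\dot\mu$, we have $H''\preceq\|v\|_X^2H$. As $y^\top Hy=F$, the first claim follows.

For the second claim, let $s_0$ maximize $F$ on $[0,1]$. If $s_0=1$, we are done. Otherwise $F'(s_0)\ge0$, and $F''\ge-\epsilon F(s_0)$ on $[0,1]$. Hence $F(1)\ge(1-\epsilon/2)F(s_0)\ge(1-\epsilon/2)F(0)$. ∎

**Covering the Ball.** The next lemma is the perceptron covering argument of Zhang (2002).

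**Lemma 2.** *One can enumerate a set $\mathcal N$ of at most $(2t)^{16S^2/\epsilon}$ points such that every $\theta\in\mathcal B^d(S)$ has some $\theta_0\in\mathcal N$ with $\|\theta-\theta_0\|_X\le\sqrt\epsilon/4$.*

*Proof.* Put $\beta=\sqrt\epsilon/4$ and start from $\theta_0=0$. While some $|\langle x_s,\theta-\theta_0\rangle|$ exceeds $\beta$, add $\pm\beta x_s$ to $\theta_0$ with the matching sign. Each step lowers $\|\theta-\theta_0\|^2$ by more than $\beta^2$. So it suffices to list all sums of $\lfloor S^2/\beta^2\rfloor$ elements of $\{0\}\cup\{\pm\beta x_s:s<t\}$. ∎

**Wrapping up the proof.** For each $\theta_0\in\mathcal N$, define the convex cell
$$P=\{\theta\in\mathcal B^d(S):\|\theta-\theta_0\|_X\le\sqrt\epsilon/2\}.$$
Run the ellipsoid method from $\mathcal B^d(S)$, treating each center $\theta$ as follows.

1. If $\theta\notin P$, cut with a violated constraint of $P$.
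2. If $\theta\in P$ and $\nu(\theta)>(1+\epsilon)\gamma$, keep $\{\theta':\langle\nabla f(\theta),\theta'-\theta\rangle\le0\}$. If $\nabla f(\theta)=0$, abandon the cell.
3. Otherwise, record $\theta$ and keep $\{\theta':\langle x,\theta'-\theta\rangle\ge0\}$.

Return the best point recorded over all cells.

Let $\theta^\circ$ maximize $\langle x,\cdot\rangle$ over $\mathcal C(\gamma)$, and consider the cell that Lemma 2 assigns to it. By (4), $\|\nabla f\|\le2\sqrt{(t+\lambda)f}+f$. So there is a $\tau$, inverse polynomial in $S(t+\lambda)/(\epsilon\zeta)$, such that the ball $Z=(1-\tau)\theta^\circ+\tau\mathcal B^d(S)$ lies in $P$ and
$$f\le(1+\epsilon)\gamma^2,\qquad\langle x,\cdot\rangle\ge\langle x,\theta^\circ\rangle-\zeta\qquad\text{on }Z.$$

Step 1 never removes a point of $Z$. Since $(1-\epsilon/2)(1+\epsilon)^2\ge1+\epsilon$, Lemma 1 shows that step 2 neither removes a point of $Z$ nor abandons this cell. After $O(d^2\log(1/\tau))$ cuts the ellipsoid has smaller volume than $Z$, so step 3 has removed a point of $Z$. The center recorded at that step has value at least $\langle x,\theta^\circ\rangle-\zeta$. ∎

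## 4 HARDNESS VIA HESSIAN INFLATION

**Overview and Main Theorem.** Call a tuning *efficient* if $\lambda_t$ and $\gamma_t$ are computable in time $\mathrm{poly}(d,S,t)$ and $\gamma_t\le\mathrm{poly}(d,S,\log t)$. The published tunings are efficient.

We use the Exponential Time Hypothesis (ETH) in the following form: 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ (Impagliazzo et al., 2001).

**Theorem 2 (Hardness).** *There is an absolute constant $c>0$ such that the following holds for every efficient tuning satisfying Assumption 2. Given $S$ and the data, each of these tasks is NP-hard:*

*(i) computing a $cS$-estimate with tolerance $1$;*

*(ii) choosing, out of two arms, one that is optimistic over some $\mathcal K$ with $\mathcal C(\gamma)\subseteq\mathcal K\subseteq\mathcal C(2\gamma)$.*

*Under ETH, neither task can be done in time $(dt)^{O(S^{2-\eta})}$ for any $\eta>0$.*

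*Under the randomized versions of these hypotheses, the same holds for algorithms that need only succeed with probability $0.9$ on data drawn from a well-specified logistic bandit with arm-sets fixed in advance.*

Together with Theorem 1, this leaves essentially no trade-off between time and accuracy. Improving on the convex relaxation by a large constant factor requires almost the exponent that suffices for a $1$-estimate.

**Proof Sketch of Theorem 2.** Suppose an arm with mean $1/2$ has been played $m$ times. At a parameter that moves its logit by order $S$, the loss rises by order $mS$, but the gradient is only of order $m$.

Suppose also that other arms, saturated at $\theta_\star$, have logit zero at that parameter. If they were played $h$ times, they add order $h$ to both the gradient and the Hessian. Then $\nu^2\approx(m+h)^2/h$, which does not depend on the distance travelled. When $m$ and $h$ are small multiples of $\gamma^2$, the distant parameter is accepted. This is Hessian inflation.

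We arrange that enough of these helper arms can reach logit zero together exactly when a given formula is satisfiable.

### 4.1 Complete Proof of Theorem 2

**A Gap Problem for Conjunctions.** We use the quasi-linear PCP theorem.

**Lemma 3** (Dinur, 2007; Ben-Sasson and Sudan, 2008)**.** *There are $\epsilon_0>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas of size $N\,\mathrm{polylog}\,N$, with three distinct variables per clause, with the following properties. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, every assignment violates at least an $\epsilon_0$ fraction of the output clauses.*

Take $\lceil\log N\rceil$ disjoint copies of the output, so that each variable occurs in an $o(1)$ fraction of the clauses. Adding unused variables if needed, the number of variables satisfies $N\le n\le N\,\mathrm{polylog}\,N$. All asymptotics below are as $n\to\infty$.

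Replace each clause by its seven satisfying partial assignments, viewed as conjunctions. Let $\mathcal A$ list the conjunctions of all $j$-tuples of these, so that each member has $q=3j$ literals. An assignment satisfying a fraction $s$ of the clauses satisfies exactly a fraction $(s/7)^j$ of $\mathcal A$. Put
$$\phi=7^{-j},\qquad\rho=(1-\epsilon_0)^j,\qquad R=\lceil1/(\rho\phi)\rceil,\qquad a_0=\log(1/\rho).$$
Fix $j$ so that $q\sqrt\rho\le10^{-5}$. All of these are then absolute constants. In the satisfiable case, some assignment satisfies a fraction $\phi$ of $\mathcal A$. Otherwise none satisfies more than $\rho\phi$.

**The Bandit Instance.** Set
$$S=64qR\lceil\sqrt n\rceil,\qquad d=200|\mathcal A|R^q+n+2.$$
Name the first $n+2$ coordinates of $\theta$ as $(p,a,u_1,\dots,u_n)$. No arm uses the other coordinates. Let $\theta_\star=(S/8)e_p$, and write
$$\bar p=8p/S,\qquad\bar u_i=u_i/(2qR).$$
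The *defect* of the literal "$i$ is true" is the linear form $\bar p-\bar u_i$. The defect of "$i$ is false" is $\bar u_i$.

Take $C\in\mathcal A$ with defects $D_1,\dots,D_q$, and $k\in\{0,\dots,R-1\}^q$. The *helper* arm $x_{C,k}$ is defined by
$$\langle x_{C,k},\theta\rangle=\frac{a-p}4-\sum_{l=1}^qk_lD_l(\theta).\tag{5}$$
Its norm is at most $\sqrt2/4+1/2+8qR/S<1$. Its logit at $\theta_\star$ is at most $-S/32$.

Each round before $t$ offers a single arm:

- The helpers are offered equally often, $m_H$ times in total, where $\gamma^2/200\le\phi m_H\le\gamma^2/100$. This is possible because $\gamma^2\ge d$.
- The *target* $e_a$ is offered $m_A=\lfloor\gamma^2/(1000q)\rfloor$ times.
- The *pin* $e_p/S$ is offered in the remaining $m_P$ rounds.

Let $Q=m_H+m_A+\lambda S$, which is $\Theta(\gamma^2)$. Since the tuning is efficient, we can choose $t=\mathrm{poly}(n)$ with $m_P\ge S^2Q^2$.

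Call the rewards *typical* if:

- all helper rewards are $0$;
- the target's empirical mean lies in $[0.4,0.6]$;
- the pin's empirical mean is within $3/\sqrt{m_P}$ of $\mu(1/8)$.

We have $m_He^{-S/32}\to0$. With Chebyshev's inequality, this shows that the rewards are typical with probability at least $0.9$ for large $n$. A typical sequence can also be written down deterministically. From now on the rewards are typical and $n$ is large.

**Lemma 4.** *We have $\theta_\star\in\mathcal C(\gamma)$, and $\bar p=1+o(1)$ uniformly on $\mathcal C(2\gamma)$.*

*Proof.* Split $g(\theta_\star)$ into the contributions of the regularizer, helpers, target and pin. By (2) and the identity $\mu(z)^2/\dot\mu(z)=e^z$, their $H^{-1}$-norms are at most
$$\gamma/8,\qquad(m_He^{-S/32})^{1/2},\qquad0.2\sqrt{m_A},\qquad7.$$
The sum is below $\gamma$.

Next, $\dot\mu\ge1/6$ on $[-1,1]$. So every $\theta\in\mathcal B^d(S)$ satisfies
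$$|g_p|\ge\frac{m_P}S\Big(\frac{|\bar p-1|}{48}-\frac3{\sqrt{m_P}}\Big)-Q,\qquad H_{pp}\le\frac{m_P}{S^2}.$$
If $\nu(\theta)\le2\gamma$, then (1) gives $|\bar p-1|\le48(2\gamma+4)/\sqrt{m_P}=o(1)$. ∎

**Satisfiable Formulas: A Distant Parameter Is Accepted.**

**Lemma 5.** *If the formula is satisfiable, then $\mathcal C(\gamma)$ contains a point with $a=S/8$.*

*Proof.* Let $\theta^\circ$ have $p=a=S/8$, with $\bar u\in\{0,1\}^n$ a satisfying assignment and all other coordinates zero. Then $\|\theta^\circ\|\le S/4$. Each defect is $0$ for a satisfied literal and $1$ otherwise. We bound the four contributions to $g(\theta^\circ)$ in the $H(\theta^\circ)^{-1}$-norm.

The regularizer contributes at most $\sqrt\lambda S/4\le\gamma/4$. The pin contributes at most $7$, as before.

For a satisfied conjunction, all logits in (5) equal $0$. For an unsatisfied one, they are at most $-k_l$ for some $l$, so their exponentials average at most $2/R$. By (2), the helpers contribute at most
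$$\big(m_H(\phi+2/R)\big)^{1/2}\le(3\phi m_H)^{1/2}\le0.18\gamma.$$

The target contributes at most $m_A\|e_a\|_{H^{-1}}$, so it remains to bound $\|e_a\|_{H^{-1}}$. For uniform $k$, each $k_l$ has mean $\bar k$ and variance $V$ with $\bar k^2\le3V$. For all reals $b_0,\dots,b_q$, Cauchy–Schwarz gives
$$\mathbb E_k\Big(b_0-\sum_{l\ge1}k_lb_l\Big)^2=\Big(b_0-\bar k\sum_{l\ge1}b_l\Big)^2+V\sum_{l\ge1}b_l^2\ge\frac{b_0^2}{1+3q}.$$
Apply this to the satisfied conjunctions, whose helpers have $\dot\mu=1/4$. For every vector $w$,
$$\|w\|_H^2\ge\frac{\phi m_H}{64(1+3q)}(w_a-w_p)^2.$$
Hence $\|e_a-e_p\|_{H^{-1}}\le227\sqrt q/\gamma$. The pin gives $\|e_p\|_{H^{-1}}\le S\sqrt{5/m_P}$. So the target contributes at most $0.23\gamma+3$.

Altogether, $\nu(\theta^\circ)\le0.66\gamma+10\le\gamma$. ∎

**Unsatisfiable Formulas: The Hessian Stays Small.**

**Lemma 6.** *If the formula is unsatisfiable, then $|a|\le a_0$ on $\mathcal C(2\gamma)$.*

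*Proof.* Suppose that $\theta\in\mathcal C(2\gamma)$ has $|a|>a_0$. By Lemma 4, $\bar p\ge2/3$.

We first bound $H_{aa}$. Declare variable $i$ true when $\bar u_i\ge\bar p/2$. A literal violated by this assignment has defect at least $1/3$. Since $\dot\mu$ is unimodal, with maximum $1/4$ and integral $1$,
$$\sum_{k\in\mathbb Z}\dot\mu(z-kD)\le\frac14+\frac1D\le4\qquad\text{for all }z\in\mathbb R,\ D\ge1/3.$$
So the helpers of a violated conjunction have average $\dot\mu$ at most $4/R$. At most a fraction $\rho\phi$ of the conjunctions are satisfied. Therefore
$$H_{aa}\le m_H\Big(\frac{\rho\phi}4+\frac4R\Big)+m_Ae^{-a_0}+\frac{\gamma^2}{S^2}\le3\rho\gamma^2.\tag{6}$$

We next show that $|g_a|\ge m_A/5$. The target contributes at least $0.3m_A$ in absolute value, with the sign of $a$. The regularizer's contribution has the same sign. The helpers' contribution is nonnegative, which settles the case $a>0$.

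Suppose $a<0$. At most $2500$ variables have $|u_i|>S/50$, and they occur in an $o(1)$ fraction of $\mathcal A$. For any other conjunction, (5) is at most $-S/48+S/100\le-S/100$. So the helpers contribute $o(m_H)=o(m_A)$, and again $|g_a|\ge m_A/5$.

Finally, $m_A\ge\gamma^2/(2000q)$. By (1) and (6),
$$\nu(\theta)\ge\frac{\gamma}{10^4q\sqrt{3\rho}}>2\gamma,$$
a contradiction. ∎

**Wrapping up the proof.** By Lemmas 4–6, $W_\gamma(e_a)\ge S/8$ in the satisfiable case, and $W_{2\gamma}(e_a)\le2a_0$ otherwise. With $c=1/(32a_0)$, a $cS$-estimate distinguishes the two cases. This proves (i).

For (ii), offer $\{e_a,e_p/2\}$ at round $t$. By Lemma 4, the optimistic logit of $e_p/2$ is $(1+o(1))S/16$. So $e_a$ is chosen exactly when the formula is satisfiable.

We have $d,t=\mathrm{poly}(N)$ and $S^2\le N\,\mathrm{polylog}\,N$. Time $(dt)^{O(S^{2-\eta})}$ would therefore be $2^{o(N)}$, contradicting ETH.

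For the last assertion, sample the rewards from $\theta_\star$. An algorithm that succeeds with probability $0.9$ then decides satisfiability with probability at least $0.8$. ∎

## 5 TIGHT REGRET OF OFULog

**Overview and Main Theorem.** Hessian inflation also has a statistical cost, which remains even with unlimited computation. Let $\Gamma=d\log(1+S^2T/d)$.

**Theorem 3 (Regret).** *Suppose Assumptions 1 and 2 hold.*

*(a) Suppose that in every round some $\theta_t\in\mathcal E_t(2\gamma_t)$ satisfies*
$$\langle x_t,\theta_t\rangle\ge\sup_{x\in\mathcal X_t,\ \theta\in\mathcal C_t(\gamma_t)}\langle x,\theta\rangle-\frac1T.$$
*This covers OFULog and both methods of Theorem 1. On the event that $\theta_\star\in\mathcal C_t(\gamma_t)$ for all $t\le T$,*
$$\mathrm{Reg}^B(T)\lesssim\gamma_T\sqrt{\frac{S\,\Gamma\,T}{\kappa_\star}}+\gamma_T^2S\,\Gamma\kappa_{\mathcal X}.$$

*(b) Let $d\ge2$, $S\ge16$, and let $T$ be even. Suppose that $\gamma:=\gamma_{T/2}\ge100$ and $T\ge Sd\gamma^2$. There is an instance with arm-sets fixed in advance, at most two arms per round, and $\kappa_\star,\kappa_{\mathcal X}\le8$, with the following property. With probability at least $0.9$, every learner that is optimistic over sets $\mathcal K_t\supseteq\mathcal C_t(\gamma_t)$ incurs*
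$$\mathrm{Reg}^B(T)\gtrsim\gamma\sqrt{SdT}.$$

**Comparison to Prior Work.** With the standard tuning, part (a) reads
$$dS\sqrt{T/\kappa_\star}+d^2S^2\kappa_{\mathcal X},$$
up to logarithms. So OFULog already satisfies the $\kappa_{\mathcal X}$ branch of the bound that Lee et al. (2024a) proved for OFULog+.

Part (b) shows that its leading term can go no lower. On the same instance, the loss-based set of Lee et al. (2024b) has regret $d\sqrt T$ up to logarithms, by Lemma 7 below. Even if a gradient-based set were valid with $\gamma_t^2\asymp d\log t$, it would still pay a factor $\sqrt S$.

### 5.1 Complete Proof of Theorem 3

**Upper Bound.** Lee et al. (2024b) showed how to analyze loss-based optimism without losing powers of $S$. We need a version for an arbitrary radius, and give a short proof.

**Lemma 7.** *Let $B\ge1$ and $\lambda_t\ge0$. Suppose that, for all $t\le T$, both $\theta_\star$ and $\theta_t$ lie in $\mathcal B^d(S)$ and have loss within $B$ of $\min_{\mathcal B^d(S)}\mathcal L_t$. Suppose also that $\langle x_t,\theta_t\rangle\ge\langle x_{t,\star},\theta_\star\rangle-1/T$. Then*
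$$\mathrm{Reg}^B(T)\lesssim\sqrt{B\Gamma T/\kappa_\star}+B\Gamma\kappa_{\mathcal X}.$$

*Proof.* Let $\psi(z)=\log(1+e^z)$. Then
$$\psi(z)+\psi(z+w)-2\psi(z+\tfrac w2)=\int_0^{|w|}\min\{s,|w|-s\}\,\dot\mu(z+s\,\mathrm{sgn}\,w)\,ds\ge\frac{\dot\mu(z)}{14}\min\{w^2,1\}.$$
The inequality follows by restricting the integral to $s\le\min\{|w|,1\}/2$.

Write $\dot\mu_s=\dot\mu(\langle x_s,\theta_\star\rangle)$. By hypothesis, $\mathcal L_t(\theta_\star)+\mathcal L_t(\theta_t)-2\mathcal L_t(\frac{\theta_\star+\theta_t}2)\le2B$. Hence $\theta_t-\theta_\star$ lies in
$$\mathcal D_t=\Big\{v\in\mathcal B^d(2S):\sum_{s<t}\dot\mu_s\min\{\langle x_s,v\rangle^2,1\}\le28B\Big\}.$$
These sets decrease with $t$. Define
$$w_t=\max_{v\in\mathcal D_t}|\langle x_t,v\rangle|,\qquad\tilde x_t=\frac{\sqrt{\dot\mu_t}\,x_t}{\max\{1,w_t\}},\qquad V_t=\frac{7B}{S^2}I+\sum_{s<t}\tilde x_s\tilde x_s^\top.$$
For $v\in\mathcal D_t$ and $s<t$ we have $|\langle x_s,v\rangle|\le w_s$, and so $\|v\|_{V_t}^2\le56B$. It follows that
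$$\dot\mu_t\min\{w_t^2,1\}\le56B\min\{1,\|\tilde x_t\|_{V_t^{-1}}^2\}.$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) bounds the sum of the minima on the right by $2\log(\det V_{T+1}/\det V_1)\le2\Gamma$. Thus
$$\sum_{t\le T}\dot\mu_t\min\{w_t^2,1\}\le112B\Gamma.\tag{7}$$

By (7), at most $112B\Gamma\kappa_{\mathcal X}$ rounds have both $w_t>1$ and more than one arm. Each costs at most $1$.

If $w_t\le1$, optimism bounds the gap between the best and the played logit by $w_t+1/T\le2$. The regret of that round is therefore at most
$$e\sqrt{\dot\mu_t\,\dot\mu(\langle x_{t,\star},\theta_\star\rangle)}\,(w_t+1/T).$$
Cauchy–Schwarz and (7) finish the proof. ∎

By Theorem 1(a), Lemma 7 applies with $B=2(1+S)\gamma_T^2$. This proves (a).

**Lower Bound: The Instance.** Put
$$K=\lceil d/5000\rceil,\qquad m=\lfloor\gamma^2/100\rfloor,\qquad L=\lfloor T/(2K)\rfloor,\qquad\sigma=\sqrt{m/(SL)}.$$
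The hypotheses give $K\le\min\{d-1,\gamma^2/2500\}$, $Km\le T/2$, and $\sigma\le1/S$.

Let $\theta_\star=-(S/4)e_d$, and let $b_i=(e_i+e_d)/2$ for $i\le K$. In the first half of the horizon, each helper $b_i$ is the only arm for $m$ rounds. The second half contains $K$ blocks of $L$ rounds, and block $i$ offers $\{0,\sigma b_i\}$. All other rounds offer only $0$.

The arm $\sigma b_i$ has logit $-\sigma S/8\in[-1/8,0)$. So $0$ is optimal throughout the second half, and $\kappa_\star,\kappa_{\mathcal X}\le8$.

Define $\theta^i=\theta_\star+(S/4+2)e_i$. Then $\|\theta^i\|\le S/2$ and $\langle b_i,\theta^i\rangle=1$. For $i'\ne i$, the logit of $b_{i'}$ is the same at $\theta^i$ as at $\theta_\star$. Whenever $\theta^i\in\mathcal C_t(\gamma_t)$ during block $i$, the learner must play $\sigma b_i$.

**Lower Bound: The Parameters $\theta^i$ Are Not Rejected.** Draw the rewards in advance, and consider the run in which $\sigma b_i$ is played throughout block $i$, for every $i$. Its design is deterministic.

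Write each pull along $b_i$ as $x_s=\alpha_sb_i$. Summing over these pulls so far, define
$$\xi_i=\sum_s\alpha_s\big(r_s-\mu(\langle x_s,\theta_\star\rangle)\big),\qquad h_i=\sum_s\alpha_s^2\dot\mu(\langle x_s,\theta_\star\rangle)=\mathbb E\,\xi_i^2.$$
During block $i$,
$$g_t(\theta^i)=\lambda_t\theta^i+\Delta\,b_i-\sum_{i'}\xi_{i'}b_{i'},\qquad H_t(\theta^i)\succeq\lambda_tI+\frac m6b_ib_i^\top+\sum_{i'\ne i}h_{i'}b_{i'}b_{i'}^\top,$$
where
$$0\le\Delta\le m\mu(1)+\tfrac14L\sigma^2(1+S/8)\le m.$$
By (2),
$$\nu_t(\theta^i)\le\frac{\gamma_t}2+\sqrt{6m}+\Big(\frac{6\xi_i^2}m+\sum_{i'\ne i}\frac{\xi_{i'}^2}{h_{i'}}\Big)^{1/2}.\tag{8}$$

Let $Y$ be the sum, over all $i$, of three terms: the value of $\xi_i^2/h_i$ just before block $i$, its value just after block $i$, and $6\max_t\xi_i^2/m$. Then $Y$ bounds the last bracket in (8) in every round of every block.

The first two terms have mean $1$. By Doob's inequality, $\mathbb E\max_t\xi_i^2\le m+L\sigma^2\le2m$. Hence $\mathbb EY\le14K$, and with probability at least $0.9$,
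$$Y\le140K\le\gamma^2/16.$$
Since $\sqrt{6m}\le\gamma/4$, on this event (8) gives $\nu_t(\theta^i)\le\gamma_t$ throughout block $i$, for every $i$.

**Wrapping up the proof.** On this event, induction on $t$ shows that the learner's run coincides with the run just analyzed. Its regret is
$$KL\Big(\frac12-\mu(-\sigma S/8)\Big)\ge\frac{KL\sigma S}{40}=\frac{K\sqrt{mSL}}{40}\gtrsim\gamma\sqrt{SdT}.\qquad∎$$

## 6 RELATED WORK

**Avoiding the Gradient-Based Set.** Faury et al. (2022) obtain efficient algorithms through online estimation. Clerico et al. (2025) develop conversions from regret to confidence sets for generalized linear models. Chardon et al. (2026) give finite-sample bounds on the logistic likelihood ratio for fixed designs. These works use other confidence sets, and so leave open the cost of $\mathcal C_t$ itself.

**Hardness of Optimism.** Dani et al. (2008) showed that optimism in linear bandits can be NP-hard. Their difficulty comes from searching a large arm-set. In Theorem 2 there are two arms, and the difficulty lies in the confidence set.

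**Score Statistics.** The quantity $\nu_t^2$ is a regularized form of Rao's (1948) score statistic. Score-based confidence sets are known to accept spurious distant parameters in other models, such as instrumental-variable regression (Mikusheva, 2010).

**Learning Halfspaces.** The multipliers $k$ in (5) adapt the idea of amplifying gaps by taking linear combinations of real equations (Feldman et al., 2009; Guruswami and Raghavendra, 2009). Diakonikolas et al. (2019) pair perceptron enumeration with an ETH lower bound to obtain a similar quadratic exponent for learning halfspaces with a margin.

## 7 CONCLUSION AND FUTURE WORKS

The difficulty of the gradient-based set is governed by $S$. For bounded $S$, its nonconvexity can be handled in polynomial time. For large $S$, efficient approximation of its width loses a factor $\Theta(S)$, and even exact optimization loses a factor $\sqrt S$ in regret. Removing the polynomial dependence on $S$ by optimism therefore requires a set that excludes some parameters accepted by $\mathcal C_t$, as directly constructed loss-based sets do.

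The algorithm of Theorem 1(b) is not meant to be practical, and the constants in Theorem 2 are very large. Three questions remain open:

1. Can the running time $t^{O(S^2)}$ be improved to $2^{O(S^2)}\mathrm{poly}(d,t)$?
2. Does Theorem 3(b) extend to large $\kappa_\star$?
3. How do these costs depend on the number of outcomes in multinomial logistic bandits?

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved Algorithms for Linear Stochastic Bandits. In *NeurIPS*, 2011.

M. Abeille, L. Faury, and C. Calauzènes. Instance-Wise Minimax-Optimal Algorithms for Logistic Bandits. In *AISTATS*, 2021.

E. Ben-Sasson and M. Sudan. Short PCPs with Polylog Query Complexity. *SIAM Journal on Computing*, 2008.

H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond Modern Asymptotics for Log-Likelihood Ratios in Logistic Regression. arXiv:2608.02507, 2026.

E. Clerico, H. Flynn, W. Kotłowski, and G. Neu. Confidence Sequences for Generalized Linear Models via Regret Analysis. arXiv:2504.16555, 2025.

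V. Dani, T. Hayes, and S. Kakade. Stochastic Linear Optimization under Bandit Feedback. In *COLT*, 2008.

I. Diakonikolas, D. Kane, and P. Manurangsi. Nearly Tight Bounds for Robust Proper Learning of Halfspaces with a Margin. In *NeurIPS*, 2019.

I. Dinur. The PCP Theorem by Gap Amplification. *Journal of the ACM*, 2007.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved Optimistic Algorithms for Logistic Bandits. In *ICML*, 2020.

L. Faury, M. Abeille, K.-S. Jun, and C. Calauzènes. Jointly Efficient and Optimal Algorithms for Logistic Bandits. In *AISTATS*, 2022.

V. Feldman, P. Gopalan, S. Khot, and A. Ponnuswami. On Agnostic Learning of Parities, Monomials, and Halfspaces. *SIAM Journal on Computing*, 2009.

V. Guruswami and P. Raghavendra. Hardness of Learning Halfspaces with Noise. *SIAM Journal on Computing*, 2009.

R. Impagliazzo, R. Paturi, and F. Zane. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 2001.

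J. Lee, S.-Y. Yun, and K.-S. Jun. Improved Regret Bounds of (Multinomial) Logistic Bandits via Regret-to-Confidence-Set Conversion. In *AISTATS*, 2024a.

J. Lee, S.-Y. Yun, and K.-S. Jun. A Unified Confidence Sequence for Generalized Linear Models, with Applications to Bandits. In *NeurIPS*, 2024b.

A. Mikusheva. Robust Confidence Sets in the Presence of Weak Instruments. *Journal of Econometrics*, 2010.

C. R. Rao. Large Sample Tests of Statistical Hypotheses Concerning Several Parameters with Applications to Problems of Estimation. *Proceedings of the Cambridge Philosophical Society*, 1948.

T. Zhang. Covering Number Bounds of Certain Regularized Linear Function Classes. *Journal of Machine Learning Research*, 2002.
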